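# One Step of EM Provably Learns Linear Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation–maximization (EM) is the classical way to fit a linear dynamic system with a hidden state. Its sensitivity to initialization is a standard reason for studying other methods. We prove that unmodified EM, started from a wide random linear RNN with gain close to one, needs only one iteration. For arbitrary data, the first iterate and all later ones have log-loss within $\epsilon$ of every bounded linear predictor with memory $\tau=1/(1-\rho)$. This class contains the steady-state Kalman filters with that memory, for systems of any order. At fixed accuracy and conditioning, width $\widetilde{\mathcal O}(\tau^2)$ suffices for a Gaussian transition matrix, and width $\widetilde{\mathcal O}(\tau)$ for random rotations. We give polynomial sample bounds, including one for a single trajectory. We also show that the choice of gain is essential: at any fixed gain, arbitrarily wide EM can need $e^{\Omega(\tau)}$ iterations.

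## I. Introduction

Suppose that a sequence is produced by an unknown linear system
$$h^*_t=Ch^*_{t-1}+\text{noise},\qquad y_t=Gh^*_t+\text{noise},\tag{1}$$
and only $y_t\in\mathbb R^d$ is observed. If the system has measured inputs, we include them among the coordinates of $y_t$. We fit a student linear RNN of width $m$,
$$h_t=Wh_{t-1}+Q^{1/2}w_t,\qquad y_t=Bh_t+R^{1/2}v_t,\tag{2}$$
where $w_t,v_t$ are independent standard Gaussian vectors. The negative log-likelihood is non-convex in $\theta=(W,Q,B,R)$.

Since the work of Shumway and Stoffer [1], this problem has commonly been attacked with EM [2], [3], which alternates Kalman smoothing and linear regression. Its general theory guarantees only stationary points [4]. Papers on provable system identification cite bad local optima of EM and then analyze a different algorithm [5]–[7]. In particular, Wang et al. [5] analyze SGD on a wide linear RNN with Gaussian weights, and ask what random initialization and what width make learning possible.

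We put the same questions to the classical method:

- *Can EM itself learn every stable linear system with polynomial time and samples?*
- *Which properties of a random initialization decide whether it does?*

We show that **one iteration suffices** if the student is wide and its gain is close to one. We also show that width alone is not enough.

## II. Problem Formulation

Let $\mathcal D$ be any distribution of sequences $y=(y_1,\dots,y_T)$ with
$$\mathbb E_{\mathcal D}\|y_t\|^2\le b\ \text{ for all }t,\qquad \sum_{t=1}^T\mathbb E_{\mathcal D}\,y_ty_t^\top\succ0,\tag{3}$$
where $b\ge d$. It may be a population law, an empirical law, or a point mass on one sequence. The student's loss is
$$L(\theta)=-\frac1T\,\mathbb E_{\mathcal D}\log P_\theta(y).$$

A *linear predictor* is a sequence $a=(a_0,a_1,\dots)$ of real $d\times d$ matrices with $a_0$ invertible. It defines the law $P_a$ under which the residuals $e_t=\sum_{k<t}a_ky_{t-k}$ are independent standard Gaussians. Its loss is
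$$L(a)=\frac d2\log 2\pi-\log|\det a_0|+\frac1{2T}\sum_{t=1}^T\mathbb E_{\mathcal D}\|e_t\|^2.\tag{4}$$
For $\kappa\ge1$ and $0<\rho<1$, put $\tau=1/(1-\rho)$ and
$$\mathcal A_{\kappa,\rho}=\Big\{a:\ \sum_{k\ge j}\|a_k\|\le\kappa\rho^j\text{ for all }j\ge0\Big\},\qquad OPT_{\kappa,\rho}=\inf_{a\in\mathcal A_{\kappa,\rho}}L(a).$$
The goal is to reach loss $OPT_{\kappa,\rho}+\epsilon$.

## III. Our Result

**Theorem 1 (Informal).** Initialize $W$ with i.i.d. $N(0,(1-\gamma)/m)$ entries, $B$ with i.i.d. $N(0,1/m)$ entries, and both noise covariances with $\gamma I$. Fix $d,b,\kappa,\epsilon$. For $1/\gamma=\widetilde\Theta(\tau)$, $m=\widetilde\Omega(\tau^2)$ and $T=\widetilde\Omega(\tau)$, with high probability the EM iterates satisfy
$$L(\theta_k)\le OPT_{\kappa,\rho}+\epsilon\qquad\text{for every }k\ge1\text{ and every }\mathcal D.$$
The hidden factors are polynomial in $d,b,\kappa,1/\epsilon$. If instead $\gamma$ is held constant, some stable systems need $e^{\Omega(\tau)}$ iterations.

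**Remark III.1.** The algorithm is the textbook one, and the initialization does not look at the data. One draw of it works for all data distributions at once.

### A. Scale of $\kappa$ and Comparison with Previous Results

Suppose (1) is stable and has nondegenerate observation noise. Let $F$ be its steady-state Kalman predictor gain and $\Lambda$ its innovation covariance. The Kalman filter is the linear predictor
$$a_0=\Lambda^{-1/2},\qquad a_k=-\Lambda^{-1/2}G(C-FG)^{k-1}F.$$
Since $C-FG$ is stable, this predictor lies in some $\mathcal A_{\kappa,\rho}$. A bound $\|a_k\|\le c_\rho\rho^k$, of the kind assumed in [5], gives $\kappa=\max(1,c_\rho\tau)$. The order of the system does not otherwise enter, and the acquiescence condition of [8] is not needed.

The gradient results [5], [8] learn the response to observed inputs, using polynomially many steps. Our result also learns the dynamics driven by unobserved noise. It does not contain the result of [5], which allows general convex losses and arbitrary inputs. We use the Gaussian log-loss and treat inputs by modeling them jointly with the outputs (Corollary 4). As in [5], the learned model is wider than the target.

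### B. Our Techniques

The E-step produces the law $\mathcal D(y)P_{\theta_0}(h\mid y)$. This is the initial joint law reweighted by a function of the outputs. Reweighting usually destroys the Markov property of $h$, and the M-step then loses information when it projects back onto Markov models.

A wide random RNN with gain near one has two properties that prevent this loss. Its output is almost white noise, yet its state almost determines the next several outputs. A weight that depends on short windows of outputs is therefore almost a product of functions of single states. Such a product turns a Markov chain into another Markov chain, its Doob transform. We construct this chain by spectral factorization and use it as a comparison point for the M-step.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $^*$ the conjugate transpose. We write $\oint$ for the average over $|z|=1$. The symbols $\mathcal O,\Omega$ hide absolute constants unless stated otherwise, and a tilde also hides logarithms.

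## IV. Related Works

**Convergence of EM.** Local guarantees were developed in [9], and for hidden Markov models in [10]. Global results mostly concern mixtures; see [11]–[13]. The closest in spirit is that of Dasgupta and Schulman [14], who learn separated Gaussian mixtures with two rounds of an over-parameterized variant of EM. EM is known to be slow in some low-noise linear models [15], whereas our result relies on small initial noise. We know of no earlier polynomial global guarantee for unmodified, randomly initialized EM on (2).

**Learning Linear Systems.** Polynomial guarantees are available for spectral filtering [6], regression and subspace methods [16], [17], and the method of moments [7]. We do not improve their sample rates. One can also force EM to perform autoregression by hand-building a singular model whose state is a window of outputs. In our initialization the noise is isotropic, and the state remains hidden.

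**Random Recurrent Matrices.** Our starting point is the observation in [5] that Krylov vectors of a wide Gaussian matrix are nearly orthonormal. We sharpen it to depth $\widetilde\Omega(\sqrt m)$. The scale $\sqrt m$ appears in the instability result of [18], and the degeneration of Krylov bases is studied in [19]. Our rotation initialization is a fixed-radius version of that of the Linear Recurrent Unit [20]. For background on Doob transforms, see [21].

## V. Problem Setup and Main Results

We consider two choices of a random matrix $X\in\mathbb R^{m\times m}$.

- *Gaussian:* the entries are i.i.d. $N(0,1/m)$.
- *Rotation:* $m$ is even, and $X$ is block diagonal with $2\times2$ rotations through i.i.d. uniform angles.

> **Algorithm 1: EM from a random linear RNN**
>
> **Input:** $\mathcal D$, the width $m$, and $\gamma\in(0,1)$.
>
> **Initialization:** Let $g=\sqrt{1-\gamma}$, $W_0=gX$, $Q_0=\gamma I_m$ and $R_0=\gamma I_d$. Independently draw $B_0$ with i.i.d. $N(0,1/m)$ entries. All models start from $h_0\sim N(0,\Sigma)$, where $\Sigma=\gamma\sum_{j\ge0}W_0^j(W_0^j)^\top$.
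>
> **For** $k=0,1,2,\dots$
>
> *E-step.* Let $q_k(h,y)=\mathcal D(y)P_{\theta_k}(h\mid y)$ and $s_t=(h_{t-1},h_t,y_t)$. Use the Kalman smoother to compute $\Gamma=\frac1T\sum_{t=1}^T\mathbb E_{q_k}s_ts_t^\top$, with blocks $\Gamma_{ij}$, $1\le i,j\le3$.
>
> *M-step.* Set
> $$W_{k+1}=\Gamma_{21}\Gamma_{11}^{-1},\qquad Q_{k+1}=\Gamma_{22}-W_{k+1}\Gamma_{12},$$
> $$B_{k+1}=\Gamma_{32}\Gamma_{22}^{-1},\qquad R_{k+1}=\Gamma_{33}-B_{k+1}\Gamma_{23}.$$

The event that $W_0$ is unstable is included in the failure probabilities below. The posterior of $h$ is nondegenerate, so (3) gives $\Gamma\succ0$ and every iterate is well defined. Recall that the M-step minimizes
$$\mathcal F_k(\theta)=L(\theta_k)+\frac1T\mathbb E_{q_k}\log\frac{P_{\theta_k}(h,y)}{P_\theta(h,y)},$$
and that $L\le\mathcal F_k$ by Jensen's inequality. Hence, for every $\theta'$ and $k\ge1$,
$$L(\theta_k)\le L(\theta_1)\le\mathcal F_0(\theta_1)\le\mathcal F_0(\theta').\tag{5}$$

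Let $c_0$ be a sufficiently large absolute constant. Given $\epsilon,\delta\in(0,1)$ and $m\ge2$, take
$$\eta=\frac{\epsilon}{c_0\kappa^2b},\qquad p=\Big\lceil\tau\log\frac1\eta\Big\rceil,\qquad 0<\gamma\le\frac{\eta^2}{2p},\qquad N=\Big\lceil\frac{24\log m}{\gamma}\Big\rceil.\tag{6}$$
The width condition is
$$m\ge\begin{cases}c_0\,\eta^{-2}dN^2\log(m/\delta)&\text{(Gaussian)},\\ c_0\,\eta^{-2}N\big(d+\log(m/\delta)\big)&\text{(rotation)}.\end{cases}\tag{7}$$

**Theorem 2.** Assume (6) and (7). With probability at least $1-\delta$ over the initialization, for every $T\ge N/\eta^2$ and every $\mathcal D$ satisfying (3),
$$L(\theta_k)\le OPT_{\kappa,\rho}+\epsilon\qquad\text{for all }k\ge1.$$

With the largest permitted $\gamma$, the required widths are $\widetilde{\mathcal O}(d\tau^2\eta^{-6})$ and $\widetilde{\mathcal O}(d\tau\eta^{-4})$ respectively. The required length is $\widetilde{\mathcal O}(\tau\eta^{-4})$.

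In the next theorem, EM is run on a sample and produces iterates $\widehat\theta_k$. Both $L$ and $OPT$ refer to the population law $\mathcal D$.

**Theorem 3 (Population loss).** Assume (6), (7) and $T\ge N/\eta^2$. Each of the following holds with probability at least $1-2\delta$.

(a) Let $\mathcal D$ be any law with $\|y_t\|^2\le b$ almost surely and $\mathbb E\,yy^\top\succeq\kappa^{-2}I_{dT}$. Run EM on $n\ge c_0\kappa^2bT\eta^{-2}\log(2dT/\delta)$ independent sequences. Then $L(\widehat\theta_k)\le OPT_{\kappa,\rho}+\epsilon$ for all $k\ge1$.

(b) Let $\mathcal D$ be the law of $T$ consecutive values of a centered stationary Gaussian process. Suppose that its spectral density is at most $\kappa^2I$, that $b\ge\kappa^2d$, and that its normalized innovations are $\sum_{k\ge0}a^\star_ky_{t-k}$ with $a^\star\in\mathcal A_{\kappa,\rho}$. Run EM on one trajectory of length $T\ge c_0\kappa^8d^2N^2/(\epsilon\delta)$. Then
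$$L(\widehat\theta_1)\le OPT_{\kappa,\rho}+\epsilon\qquad\text{and}\qquad\frac1T\,\mathrm{KL}(\mathcal D\,\|\,P_{\widehat\theta_1})\le\epsilon.$$

**Corollary 4 (Systems with inputs).** Let $y_t=(x_t,o_t)$, where the input $x_t\in\mathbb R^{d_x}$ is centered, has covariance $I$, and is independent of $y_1,\dots,y_{t-1}$. Let $L(\theta)\le OPT_{\kappa,\rho}+\epsilon$. For every $a\in\mathcal A_{\kappa,\rho}$ whose first block of residuals is $x_t$,
$$-\frac1T\sum_t\mathbb E\log P_\theta(o_t\mid x_{\le t},o_{<t})\le-\frac1T\sum_t\mathbb E\log P_a(o_t\mid x_{\le t},o_{<t})+\epsilon.$$

*Proof.* Split each loss by the chain rule. The loss for predicting $x_t$ is exactly $\frac{d_x}2\log2\pi e$ under $P_a$. It is at least this under any centered Gaussian model. ∎

For example, let $\widetilde o_t=\sum_{k<t}GC^kDx_{t-k}$ be the output of a system with $\|GC^kD\|\le c_\rho\rho^k$, as in [5]. The residuals $(x_t,(o_t-\widetilde o_t)/\sigma)$ define an admissible predictor, with $\kappa=1+(1+c_\rho\tau)/\sigma$.

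Our last result shows that the gain must approach one as the memory grows. Let $K_\theta$ be the covariance of $y$ under $P_\theta$, and let $Z$ be the $T\times T$ shift matrix.

**Theorem 5 (Fixed gain).** Let $d=1$ and fix $\gamma\in(0,1)$. There is $c=c(\gamma)>0$ such that, for either initialization, the following holds with probability tending to one as $m\to\infty$. For any integers $p\ge1/c$ and $T\ge2p$, let
$$\mathcal D=N\Big(0,\ K_\bullet+\tfrac14\big(Z^p+(Z^p)^\top\big)\Big).$$
Then $L(\theta_k)\ge OPT_{2,\,2^{-1/p}}+1/300$

(a) for all $k\le c\min\{e^{cp},\,m/\log^3m\}$, if $K_\bullet=(1+\gamma)I$;

(b) for all $k\le c\,e^{cp}$, if $K_\bullet=K_{\theta_0}$.

Here $\tau=\Theta(p)$, and both laws come from stable linear systems. The first is a fixed moving average. The second depends on the initialization, as the data in Theorem 2 may also do.

**Remark V.1.** The memory need not be known in advance. For any fixed $d,b,\kappa,\rho,\epsilon,\delta$, the choice $\gamma=m^{-1/3}$ satisfies (6) and (7) once $m$ is polynomially large.

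## VI. Preliminary Properties

In Sections VI–VIII and the Appendix, we write $W,B,K$ for $W_0,B_0,K_{\theta_0}$, and assume $\eta\le1/10$. Define
$$H_k(z)=\sqrt\gamma\sum_{0\le j<k}z^jBW^j,\qquad H(z)=H_\infty(z)=\sqrt\gamma\,B(I-zW)^{-1}.$$

### A. Properties of Random Matrices

The next two lemmas are proved in the Appendix.

**Lemma 6.** Let $X$ be Gaussian and let
$$\mathcal K=[B^\top,\ X^\top B^\top,\ \dots,\ (X^\top)^{\ell-1}B^\top].$$
There is an absolute constant $c_1$ such that, if $m\ge c_1d\ell^2\eta^{-2}\log(2d\ell/\delta)$, then $\|\mathcal K^\top\mathcal K-I\|\le\eta$ with probability at least $1-\delta$.

**Lemma 7.** Let $\gamma\in(0,1)$, let $N=\lceil24\gamma^{-1}\log m\rceil$, and assume (7). With probability at least $1-\delta$, the matrix $W$ is stable, $\|\Sigma^{-1/2}W^N\Sigma^{1/2}\|\le1/2$, and
$$\|H_kH_k^*-(1-g^{2k})I\|\le\eta(1-g^{2k})\qquad(1\le k\le\infty,\ |z|=1).\tag{8}$$

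Since $1-g^{2k}\le\gamma k$, Lemma 7 and (6) give the following three properties. Apart from stability, they are all that we use about the initialization.

- **(P1) White output:** $\|HH^*-I\|\le\eta$ on the unit circle.
- **(P2) Accurate forecasts:** $\gamma\le\eta^2$, and $\|H_k\|\le\eta$ on the unit circle for $k\le p$.
- **(P3) Mixing:** $N\ge p$, and $\widetilde W=\Sigma^{-1/2}W\Sigma^{1/2}$ satisfies $\|\widetilde W^N\|\le1/2$.

Also $\|\widetilde W\|\le1$, because $W\Sigma W^\top\preceq\Sigma$.

### B. Properties of the E-step

Extend the initial model to a stationary process indexed by $\mathbb Z$, and let $\operatorname{Cov}$ denote covariance under this process. The output has spectral density $HH^*+\gamma I$. So the covariance of any collection of outputs is within $2\eta$ of the identity. In particular,
$$0.8I\preceq K\preceq1.2I,\qquad\|K^{-1}-I\|\le2.5\eta.\tag{9}$$

Extend $q=q_0$ by drawing $y=(y_1,\dots,y_T)$ from $\mathcal D$, and all other variables from their conditional law under the initial model. Write $\|\zeta\|_q^2=\mathbb E_q\|\zeta\|^2$ and $K_{\mathcal D}=\mathbb E_{\mathcal D}yy^\top$.

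Let $\zeta$ be a linear function of the process, and let $C_\zeta=\operatorname{Cov}(\zeta,y)$. Gaussian conditioning gives
$$\mathbb E_q\zeta\zeta^\top=\big(\operatorname{Cov}\zeta-C_\zeta K^{-1}C_\zeta^\top\big)+C_\zeta K^{-1}K_{\mathcal D}K^{-1}C_\zeta^\top,$$
where the first bracket is positive semidefinite. Therefore
$$\|\zeta\|_q^2\le\operatorname{tr}\operatorname{Cov}\zeta+\mathbb E_{\mathcal D}\|C_\zeta K^{-1}y\|^2,\tag{10}$$
$$K_{\mathcal D}\succeq\lambda K\text{ with }0<\lambda\le1\quad\Longrightarrow\quad\mathbb E_q\zeta\zeta^\top\succeq\lambda\operatorname{Cov}\zeta.\tag{11}$$
The same formulas hold for an E-step at any other parameter, with that model's covariances.

**Lemma 8.** Assume (P1)–(P3) and (3).

(a) If $\zeta\in\mathbb R^{dT}$ and $\operatorname{Cov}\zeta\preceq\sigma^2I$, then $\|\zeta\|_q^2\le3\sigma^2bT$.

(b) $\sum_{t=T+1}^{T+p}\|y_t\|_q^2=\mathcal O(bp+b\eta^2T)$.

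(c) Let $\Gamma^0=\operatorname{Cov}s_t$ and $\Psi_{t,u}=(\Gamma^0)^{-1/2}\operatorname{Cov}(s_t,y_u)$. For any random vectors $f_u\in\mathbb C^d$ with $\mathbb E\|f_u\|^2\le1$,
$$\mathbb E\Big\|\sum_{u\in\mathbb Z}\Psi_{t,u}f_u\Big\|^2\le20N.$$

(d) Let $\phi(h)^2=\sum_{k\ge1}\|BW^kh\|^2$. Then $\mathbb E_q\phi(h_t)^2=\mathcal O(bN+b\eta^2T)$ for every $t$.

*Proof.* (a) We have $\|C_\zeta K^{-1/2}\|\le\sigma$ and $\mathbb E_{\mathcal D}y^\top K^{-1}y\le1.25bT$. Apply (10).

(b) The covariance of these outputs has trace at most $1.2dp$. Their cross-covariance with $y$ has norm at most $2\eta$. Apply (9) and (10).

(c) Split the indices $u$ into the blocks
$$[t+jN,\ t+(j+1)N)\qquad\text{and}\qquad(t-1-(j+1)N,\ t-1-jN],\qquad j\ge0.$$
By the Markov property, the largest canonical correlation between $s_t$ and the outputs in either $j$-th block is at most $\|\widetilde W^{jN}\|\le2^{-j}$. The corresponding block row of $\Psi$ thus has norm at most $\sqrt{1.2}\,2^{-j}$. The triangle inequality in $L^2$ bounds the sum by $4\sqrt{1.2N}\le\sqrt{20N}$.

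(d) The vector $\zeta=(BW^kh_t)_{k\ge1}$ is the conditional mean of the future outputs given $h_t$. Hence $\operatorname{Cov}\zeta\preceq1.2I$, and $\zeta$ is the image of $(\Gamma^0)^{-1/2}s_t$ under a map of norm at most $\sqrt{1.2}$. Moreover,
$$\operatorname{tr}\operatorname{Cov}\zeta=\sum_{k\ge1}\|B\Sigma^{1/2}\widetilde W^k\|_F^2\le1.2d\sum_{k\ge0}4^{-\lfloor k/N\rfloor}\le2dN.$$
Let $\Psi_t=(\Psi_{t,u})_{1\le u\le T}$, so that $\|\Psi_t\|^2\le1.2$. Write
$$\Psi_tK^{-1}y=\Psi_ty+\Psi_t(K^{-1}-I)y.$$
By (c) and (9), the two terms have second moments $\mathcal O(bN)$ and $\mathcal O(b\eta^2T)$. Apply (10). ∎

## VII. Proof of Theorem 2

Theorem 2 follows from (5), Lemma 7 and the existence theorem below, by taking the infimum over $a$ and choosing $c_0$ large.

**Theorem 9.** Assume (P1)–(P3), (3), $\rho^p\le\eta$ and $T\ge N/\eta^2$. For every $a\in\mathcal A_{\kappa,\rho}$ there is a model $\theta'=(W',Q',B,R_0)$ with
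$$\mathcal F_0(\theta')\le L(a)+\mathcal O(\kappa^2b\eta).$$

**Proof of Theorem 9.**

*Step 1: the comparison model.* Define
$$B_a=\sum_{k=0}^pa_{p-k}BW^k,\qquad\alpha=\frac{1-\eta}{1+\eta},\qquad M=B_a^\top B_a-\alpha B^\top B.$$
The vector $B_ah_t$ is the state's forecast of the truncated residual of $a$ at time $t+p$. Put
$$H_a=\sqrt\gamma\,B_a(I-zW)^{-1},\qquad J=I+H_a^*H_a-\alpha H^*H.$$
By (P1), $J\succeq\eta I$ on the unit circle. So
$$\Phi(z):=\gamma^{-1}(I-zW)^*(I-zW)+M=\gamma^{-1}(I-zW)^*J(z)(I-zW)$$
is a positive definite matrix trigonometric polynomial of degree at most one.

By the matrix Fejér–Riesz theorem [22], such a polynomial factors as
$$\Phi(z)=(U-zV)^*(U-zV),\qquad\det(U-zV)\ne0\text{ for }|z|\le1.$$
The factor is unique once we require $U\succ0$. Since $\Phi$ has real coefficients, uniqueness makes $U$ and $V$ real. Set
$$W'=U^{-1}V,\qquad Q'=U^{-2}.$$
Then $W'$ is stable. The mean value property of $\log|\det(U-zV)|$ and $\log|\det(I-zW)|$ gives
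$$\log\det Q_0-\log\det Q'=\oint\log\det J.\tag{12}$$

Let $P=U^2-\gamma^{-1}I-M$. Comparing coefficients in the factorization gives $UV=W/\gamma$ and $V^\top V=W^\top W/\gamma-P$. Therefore, for all $h,h'$,
$$\|Uh'-Vh\|^2=\gamma^{-1}\|h'-Wh\|^2+h'^\top Mh'+h'^\top Ph'-h^\top Ph.\tag{13}$$
The last two terms telescope along a trajectory. The two models have the same initial and observation laws, so
$$\begin{aligned}\mathcal F_0(\theta')=L(\theta_0)&+\frac1{2T}\sum_{t=1}^T\big(\|B_ah_t\|_q^2-\alpha\|Bh_t\|_q^2\big)-\frac12\oint\log\det J\\&+\frac1{2T}\mathbb E_q\big[h_T^\top Ph_T-h_0^\top Ph_0\big].\end{aligned}\tag{14}$$
We now match these terms with those of (4).

*Step 2: the initial loss cancels.* Since $\|K-I\|\le2\eta$,
$$L(\theta_0)\le\frac d2\log2\pi+\frac{\|y\|_q^2}{2T}+\mathcal O(b\eta).$$
The vector $(y_t-Bh_t)_{t\le T}$ has covariance $\gamma I\preceq\eta^2I$. By Lemma 8(a), its $q$-norm is at most $\eta\sqrt{3bT}$. As $\|y\|_q^2\le bT$ and $\alpha\ge1-2\eta$, we get
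$$L(\theta_0)-\frac\alpha{2T}\sum_{t=1}^T\|Bh_t\|_q^2\le\frac d2\log2\pi+\mathcal O(b\eta).\tag{15}$$

*Step 3: the residuals.* Write
$$B_ah_t=\sum_{i=0}^pa_iy_{t+p-i}-\xi_t,\qquad\xi_t=\sum_{k=0}^pa_{p-k}\big(y_{t+k}-BW^kh_t\big).$$
Under the initial model, the process $y_{t+k}-BW^kh_t$ has spectral density $H_kH_k^*+\gamma I\preceq2\eta^2I$. Thus $\xi$ has spectral density at most $2\kappa^2\eta^2I$. Lemma 8(a) gives $\sum_{t=1}^T\|\xi_t\|_q^2=\mathcal O(\kappa^2\eta^2bT)$.

For $t+p\le T$, the first sum is $e_{t+p}$ with the coefficients beyond lag $p$ removed. By Young's convolution inequality, the total squared $q$-norm of this truncation error is at most $\kappa^2\rho^{2p}bT\le\kappa^2\eta^2bT$.

For the remaining $p$ values of $t$, the first sum involves only $y_{T-p+1},\dots,y_{T+p}$. By Young's inequality, Lemma 8(b) and $p\le\eta^2T$, these terms have total squared $q$-norm $\mathcal O(\kappa^2\eta^2bT)$.

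Finally, $\sum_t\mathbb E_{\mathcal D}\|e_t\|^2\le\kappa^2bT$. The triangle inequality yields
$$\sum_{t=1}^T\|B_ah_t\|_q^2\le\sum_{t=1}^T\mathbb E_{\mathcal D}\|e_t\|^2+\mathcal O(\kappa^2\eta bT).\tag{16}$$

*Step 4: the determinant.* Fix $|z|=1$ and let $A(z)=\sum_{i=0}^pa_iz^i$. Since $\sqrt\gamma BW^k(I-zW)^{-1}=z^{-k}(H-H_k)$, property (P2) gives
$$\|H_a-z^{-p}AH\|\le\kappa\eta.$$
By Cauchy–Schwarz, for every $x\in\mathbb C^m$,
$$\|AHx\|^2\le(1+\kappa^2\eta)\big(\|H_ax\|^2+\eta\|x\|^2\big).$$
Let $\Pi$ be the orthogonal projection onto the range of $H^*$. Then $\alpha H^*H\preceq(1-\eta)\Pi$, and so
$$x^*Jx\ge(1-\eta)\|(I-\Pi)x\|^2+\frac{\|AHx\|^2}{1+\kappa^2\eta}.$$

Let $\mathcal V$ be the sum of the ranges of $H^*$ and $H_a^*$. It has dimension at most $2d$, and $J$ is the identity on $\mathcal V^\perp$. The form on the right is block diagonal with respect to $\Pi$. Taking determinants on $\mathcal V$ gives
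$$\det J\ge\frac{(1-\eta)^d\det(HH^*)\,|\det A|^2}{(1+\kappa^2\eta)^d}\ge\frac{(1-\eta)^{2d}\,|\det A|^2}{(1+\kappa^2\eta)^d}.$$
Jensen's formula gives $\oint\log|\det A|\ge\log|\det a_0|$. Hence
$$-\frac12\oint\log\det J\le-\log|\det a_0|+\mathcal O(\kappa^2d\eta).\tag{17}$$

*Step 5: the boundary terms.* We claim that
$$-\eta^{-1}\phi(h)^2\le h^\top Ph\le\kappa^2\phi(h)^2.\tag{18}$$
For the upper bound, sum (13) along the trajectory $W^kh$, $k\ge0$. The left sides are nonnegative, so
$$h^\top Ph\le\sum_{k\ge1}\|B_aW^kh\|^2\le\kappa^2\phi(h)^2.$$

For the lower bound, let $x_k=W'^kh$ and $u_k=(x_k-Wx_{k-1})/\sqrt\gamma$. Both sequences decay exponentially, and the left sides of (13) vanish along $x_k$. Thus
$$h^\top Ph\ge\|u\|^2-\alpha\sum_{k\ge1}\|Bx_k\|^2,\qquad\|u\|^2=\sum_{k\ge1}\|u_k\|^2.$$
The sequence $Bx_k$ equals $BW^kh$ plus the output of the filter $H$ with input $u$. By (P1) and Cauchy–Schwarz,
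$$\alpha\sum_{k\ge1}\|Bx_k\|^2\le\big(\phi(h)+\sqrt{1-\eta}\,\|u\|\big)^2\le\eta^{-1}\phi(h)^2+\|u\|^2.$$
This proves (18).

By Lemma 8(d) and $N\le\eta^2T$, the last term of (14) is at most
$$\mathcal O\big((\kappa^2+\eta^{-1})b\eta^2\big)=\mathcal O(\kappa^2b\eta).$$
Substituting this and (15)–(17) into (14) proves the theorem. ∎

## VIII. Proof of Theorem 3

We condition on the event of Lemma 7.

**Part (a).** Let $\widehat K$ be the empirical second moment of $y$. Since $\|K_{\mathcal D}^{-1/2}y\|^2\le\kappa^2bT$, the matrix Chernoff inequality [23] gives
$$(1-\eta)K_{\mathcal D}\preceq\widehat K\preceq(1+\eta)K_{\mathcal D},$$
except with probability $2dT\exp(-n\eta^2/(3\kappa^2bT))\le\delta$. For $S\succ0$, let
$$L_S(\theta)=\frac1{2T}\big(\log\det(2\pi K_\theta)+\operatorname{tr}K_\theta^{-1}S\big).$$
This is affine and increasing in $S$, and is at least $\frac1{2T}\log\det(2\pi eS)$. So the empirical loss $\widehat L$ satisfies, for every $\theta$,
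$$\widehat L(\theta)\ge(1-2\eta)L(\theta)+2\eta L_{K_{\mathcal D}/2}(\theta)\ge(1-2\eta)L(\theta)-2\eta d\log\kappa.$$
Also $\widehat L(a)\le L(a)+\kappa^2b\eta$ for every $a\in\mathcal A_{\kappa,\rho}$. Apply (5) and Theorem 9 to the empirical law to get
$$(1-2\eta)L(\widehat\theta_k)\le OPT_{\kappa,\rho}+\mathcal O(\kappa^2b\eta).$$
The predictor $(I,0,0,\dots)$ shows that $OPT_{\kappa,\rho}\le2b$. Hence $L(\widehat\theta_k)-OPT_{\kappa,\rho}\le\mathcal O(\kappa^2b\eta)\le\epsilon$.

**Part (b).** Let $\Gamma$ and $\widehat\Gamma$ be the population and empirical matrices of the first E-step. Put $\Delta=\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-I$. We first show that
$$\mathbb E\|\Delta\|_F^2=\mathcal O(\kappa^8d^2N^2/T).\tag{19}$$

The filter $a^\star$ whitens the data and has norm at most $\kappa$, so $K_{\mathcal D}\succeq\kappa^{-2}I$. By (9) and (11), $\Gamma\succeq\Gamma^0/(2\kappa^2)$.

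Posterior covariances do not depend on the data. With $\chi_t=\Psi_tK^{-1}y$, we therefore have
$$(\Gamma^0)^{-1/2}(\widehat\Gamma-\Gamma)(\Gamma^0)^{-1/2}=\frac1T\sum_{t=1}^T\big(\chi_t\chi_t^\top-\mathbb E\chi_t\chi_t^\top\big).$$
Let $S_{tu}=\mathbb E\chi_t\chi_u^\top$. By the Gaussian fourth-moment formula, the expected squared Frobenius norm of the right side is at most
$$\frac1{T^2}\sum_{t,u}\big((\operatorname{tr}S_{tu})^2+\|S_{tu}\|_F^2\big).\tag{20}$$

The matrix $(\Psi_{t,u})$ is block Toeplitz. Apply Lemma 8(c) with $f_u=z^uf$ for a unit vector $f$. This shows that its symbol has squared operator norm at most $20N$, and hence squared Frobenius norm at most $20dN$. Also, $K^{-1}y$ has covariance at most $2\kappa^2I$ under $\mathcal D$. We draw two consequences.

- The block matrix $(S_{tu})$ has norm at most $40\kappa^2N$ and rank at most $dT$. Hence $\sum_{t,u}\|S_{tu}\|_F^2\le dT(40\kappa^2N)^2$.
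- For every unit $\beta\in\mathbb R^T$, Parseval's identity gives $\mathbb E\|\sum_t\beta_t\chi_t\|^2\le2\kappa^2\|\sum_t\beta_t\Psi_t\|_F^2\le40\kappa^2dN$. This bounds the norm of the positive semidefinite matrix $(\operatorname{tr}S_{tu})$. Hence $\sum_{t,u}(\operatorname{tr}S_{tu})^2\le T(40\kappa^2dN)^2$.

Together with (20) and the lower bound on $\Gamma$, these prove (19). By Markov's inequality, $\|\Delta\|_F^2\le\epsilon/4$ with probability at least $1-\delta$.

The population M-step selects the conditional laws of $h_t$ given $h_{t-1}$, and of $y_t$ given $h_t$, under $N(0,\Gamma)$. The empirical M-step selects those under $N(0,\widehat\Gamma)$. Thus $\mathcal F_0(\widehat\theta_1)-\mathcal F_0(\theta_1)$ is the sum of two expected conditional KL divergences. By the chain rule, each is at most
$$\mathrm{KL}\big(N(0,\Gamma)\,\|\,N(0,\widehat\Gamma)\big)=\frac12\sum_i\Big(\frac1{1+\lambda_i}-1+\log(1+\lambda_i)\Big)\le\|\Delta\|_F^2,$$
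where $\lambda_i\in[-1/2,1/2]$ are the eigenvalues of $\Delta$. By Theorem 9,
$$L(\widehat\theta_1)\le\mathcal F_0(\widehat\theta_1)\le OPT_{\kappa,\rho}+\mathcal O(\kappa^2b\eta)+\epsilon/2.\tag{21}$$
This proves the first assertion.

The process has entropy rate $\mathcal H=\frac d2\log2\pi e-\log|\det a^\star_0|$, and the entropy of $\mathcal D$ is at least $T\mathcal H$. The residual $e_t$ of $a^\star$ differs from the innovation by $\sum_{k\ge t}a^\star_ky_{t-k}$. This difference is independent of the innovation and has second moment at most $\kappa^2b\rho^{2t}$. Hence
$$OPT_{\kappa,\rho}\le L(a^\star)\le\mathcal H+\frac{\kappa^2b\tau}{2T}.$$
Since $T\ge\tau/\eta^2$, inequality (21) gives the KL bound. ∎

## IX. Proof of Theorem 5

In this section, hidden constants may depend on $\gamma$, but not on $m,p,T$. Put $\sigma^2=1+\gamma$. Lemma 7 with $\delta=1/m$ gives
$$\|K_{\theta_0}-\sigma^2I\|\le\eta_m,\qquad\eta_m^2=\mathcal O(\log^3m/m).$$
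For large $m$, both choices of data thus satisfy $0.4I\preceq K_{\mathcal D}\preceq3I$.

*Step 1: the initial model is suboptimal.* We have $L(\theta_0)=\frac12\log(2\pi e\sigma^2)+\mathcal O(\eta_m)$. Let $\beta=1/(4\sigma^2)>1/8$. The predictor with $a_0=1/\sigma$, $a_p=-\beta/\sigma$ and all other coefficients zero lies in $\mathcal A_{2,2^{-1/p}}$. Its loss is
$$\tfrac12\log(2\pi e\sigma^2)-\tfrac12(1-p/T)\beta^2+\mathcal O(\eta_m).$$
Therefore
$$L(\theta_0)\ge OPT_{2,2^{-1/p}}+1/256-\mathcal O(\eta_m).\tag{22}$$

*Step 2: nearby models cannot do much better.* Use the coordinates
$$\vartheta=(U,V,U',V')=(Q^{-1/2},\,Q^{-1/2}W,\,R^{-1/2},\,R^{-1/2}B).$$
Let $\mathcal B$ be the closed Frobenius ball of radius $r$ around $\vartheta_0$.

For Gaussian $X$ and each fixed $j$, Bai and Yin [24] proved that $\limsup_m\|X^j\|\le j+1$ almost surely. For rotations, $\|X^j\|=1$. Choose $j$ with $(j+2)g^j\le1/4$. With probability tending to one, $\|W_0\|,\|B_0\|\le3$ and $\|W_0^j\|\le1/4$.

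For small enough $r=r(\gamma)$, every model in $\mathcal B$ then satisfies $\|W^j\|\le1/2$ and $\|W\|,\|B\|\le4$. The eigenvalues of $Q$, $R$ and $\Sigma$ are all $\Theta(1)$. Consequently, throughout $\mathcal B$, the eigenvalues of $K_\theta$ are $\Theta(1)$ and
$$|(K_\theta)_{tu}|=\mathcal O(e^{-\Omega(|t-u|)}).$$

The inverse has the same kind of decay, by the Combes–Thomas argument. Indeed, conjugation by $\operatorname{diag}(e^{\lambda t})$ changes $K_\theta$ by $\mathcal O(|\lambda|)$ in norm when $|\lambda|$ is small. For a small constant $\lambda$ of either sign, the conjugated matrix therefore has an inverse of norm $\mathcal O(1)$. This gives $|(K_\theta^{-1})_{tu}|=\mathcal O(e^{-|\lambda||t-u|})$.

In the notation of Section VIII,
$$L(\theta)=L_{K_\bullet}(\theta)+\frac1{4T}\sum_{t\le T-p}(K_\theta^{-1})_{t,t+p}.$$
The model $\theta_0$ minimizes $L_{K_\bullet}$ up to $\frac1T\mathrm{KL}(N(0,K_\bullet)\,\|\,P_{\theta_0})$. This quantity is $\mathcal O(\eta_m^2)$ in case (a) and zero in case (b). So on $\mathcal B$,
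$$L(\theta)\ge L(\theta_0)-\nu,\qquad\nu=\begin{cases}\mathcal O(e^{-\Omega(p)}+\log^3m/m)&\text{in (a)},\\ \mathcal O(e^{-\Omega(p)})&\text{in (b)}.\end{cases}\tag{23}$$

*Step 3: EM leaves the ball slowly.* Let $\vartheta_k\in\mathcal B$. Under that model, each $s_t$ has covariance $\succeq\Omega(1)I$. Also $K_{\mathcal D}\succeq\Omega(1)K_{\theta_k}$. By (11), the E-step matrix satisfies $\Gamma\succeq\mu I$ for some $\mu=\mu(\gamma)>0$. Up to a constant,
$$\mathcal F_k=-\log\det U-\log U'+\frac1{2T}\sum_t\mathbb E_{q_k}\big[\|Uh_t-Vh_{t-1}\|^2+(U'y_t-V'h_t)^2\big].$$
This is $\mu$-strongly convex in $\vartheta$, with minimizer $\vartheta_{k+1}$. Thus a point $\vartheta$ of the segment $[\vartheta_k,\vartheta_{k+1}]$ at distance $s$ from $\vartheta_k$ satisfies
$$L(\vartheta)\le\mathcal F_k(\vartheta)\le L(\vartheta_k)-\mu s^2/2.$$

Suppose that the polygonal path through the iterates reaches the boundary of $\mathcal B$ within $k$ steps, and stop it at the first such point. The lengths of its segments sum to at least $r$. By (23), their squares sum to at most $2\nu/\mu$. Cauchy–Schwarz gives $k\ge\mu r^2/(2\nu)$.

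All earlier iterates lie in $\mathcal B$, where (22) and (23) apply. For large $m$ and $p\ge1/c$, the remaining gap is at least $1/300$. ∎

## X. Conclusion

One iteration of ordinary EM learns a stable linear system from a wide random start. The initial model should emit nearly white noise while its state forecasts that noise over the memory of the target. Gaussian and rotation matrices have both properties when their gain is close to one. At a fixed gain, the same algorithm can be exponentially slow at arbitrarily large width.

We have not optimized the dependence on $\epsilon$. Our analysis does not cover students whose width equals the true order, or the version of EM that treats inputs as exogenous regressors.

## Appendix

### Concentration Inequalities

We use two standard facts. The first is the master tail bound of [25] for Gaussian increments, applied to Hermitian dilations. The second is the Hanson–Wright inequality [26].

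**Lemma 10.** (a) Let $\zeta_i$ be standard Gaussians, each independent of the past, and let $A_i$ be real $n\times n$ matrices determined by the past. Suppose that $\sum_iA_iA_i^\top$ and $\sum_iA_i^\top A_i$ are both at most $\sigma^2I$ almost surely. Then
$$\Pr\Big(\max_k\Big\|\sum_{i\le k}\zeta_iA_i\Big\|\ge t\Big)\le2n\,e^{-t^2/(2\sigma^2)}.$$

(b) For a real standard Gaussian vector $\zeta$ and a Hermitian matrix $Y$,
$$\Pr\big(|\zeta^\top Y\zeta-\operatorname{tr}Y|>t\big)\le2\exp\Big(-\Omega\big(\min\{t^2/\|Y\|_F^2,\ t/\|Y\|\}\big)\Big).$$

### Proof of Lemma 6

Put $n=d\ell$. We show that the change of basis that orthonormalizes $\mathcal K$ is close to the identity.

*Step 1: exposing the matrix.* Let $\xi_1,\dots,\xi_d$ be the columns of $B^\top$. Recursively, let $u_j$ be the Gram–Schmidt unit vector obtained from $\xi_j$, and put $\xi_{j+d}=X^\top u_j$. The vector $u_j$ is determined by what was revealed earlier, and it is orthogonal to all earlier queries of $X^\top$. Hence $\xi_1,\dots,\xi_n$ are i.i.d. $N(0,I/m)$.

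Write $\xi_j=\sum_{i\le j}r_{ij}u_i$. By the Bartlett decomposition, the $r_{ij}$ are independent, with
$$r_{ij}\sim N(0,1/m)\quad(i<j),\qquad mr_{jj}^2\sim\chi^2_{m-j+1}.$$

Let $\mathbf e_j$ be the standard basis of $\mathbb R^n$. Let $S$ map $\mathbf e_j$ to $\mathbf e_{j+d}$, or to zero if $j+d>n$. Define
$$r_{jj}f_j=Sf_{j-d}-\sum_{i<j}r_{ij}f_i,\tag{24}$$
where $Sf_{j-d}$ is read as $\mathbf e_j$ for $j\le d$. By induction, $f_j$ is supported on the first $j$ coordinates and $\mathcal Kf_j=u_j$. So the singular values of $\mathcal K$ are the reciprocals of those of $F=[f_1,\dots,f_n]$.

*Step 2: the diagonal.* Put $\pi_j=r_{jj}\pi_{j-d}$, with $\pi_j=1$ for $j\le0$. By Gaussian concentration, with probability at least $1-\delta/2$,
$$|r_{jj}-1|\le n/m+\mathcal O\big(\sqrt{\log(2n/\delta)/m}\big)\qquad\text{for all }j\le n.$$
Each $\pi_j$ has at most $\ell$ factors. For large $c_1$, it follows that $|\pi_j-1|\le\eta/8$ for all $j$. Condition on diagonal entries with this property.

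*Step 3: a matrix martingale.* Define
$$x_j=\pi_{j-d}\sum_{i<j}r_{ij}f_i,\qquad D_j=\sum_{l\ge0:\ j+ld\le n}S^lx_j\,\mathbf e_{j+ld}^\top,\qquad Y_j=\sum_{i\le j}D_i.$$
Equation (24) reads $\pi_jf_j=S(\pi_{j-d}f_{j-d})-x_j$. Unrolling it gives
$$F\operatorname{diag}(\pi)=I-Y_n.$$
The first $j$ columns of this matrix agree with those of $I-Y_j$.

Stop at the first $j$ for which $\|Y_j\|>\eta/4$. Up to and including that time,
$$\|[f_1,\dots,f_{j-1}]\|\le\frac{1+\eta/4}{1-\eta/8}.$$
So, given the earlier columns, $x_j$ is a centered Gaussian with covariance at most $2I/m$. Writing $\mathbb E_j$ for this conditional expectation, we obtain
$$\mathbb E_jD_jD_j^\top=\sum_lS^l(\mathbb E_jx_jx_j^\top)(S^l)^\top\preceq\frac{2\ell}mI.$$
The powers of $S$ have disjoint supports. So, for $\beta\in\mathbb R^n$,
$$\mathbb E_j\|D_j\beta\|^2\le\frac2m\Big\|\sum_l\beta_{j+ld}S^l\Big\|_F^2\le\frac{2n}m\sum_l\beta_{j+ld}^2.$$
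Each coordinate of $\beta$ occurs for at most $\ell$ values of $j$. Both variance sums of the stopped martingale are therefore at most $(2d\ell^2/m)I$.

Each $D_j$ is linear in the fresh Gaussians $r_{ij}$, $i<j$, with coefficients determined by the earlier columns. By Lemma 10(a), the probability of ever stopping is at most
$$2n\exp\Big(-\frac{\eta^2m}{64d\ell^2}\Big)\le\frac\delta2.$$
Otherwise all singular values of $F$ lie between $(1-\eta/4)/(1+\eta/8)$ and $(1+\eta/4)/(1-\eta/8)$. Their inverse squares lie in $[1-\eta,1+\eta]$. ∎

### Proof of Lemma 7

For large $c_0$, condition (7) implies that $m$ is large, $dN\le m$, and $\eta\ge m^{-1/2}$. We first show that, with probability at least $1-\delta$,
$$\text{(8) holds with }\eta/2\text{ for }k\le N,\qquad\text{and}\qquad\|X^j\|\le2\sqrt m\text{ for }j\le N.\tag{25}$$
Fix $k\le N$ and $|z|=1$. Put $\beta_j=\sqrt\gamma\,(gz)^j/\sqrt{1-g^{2k}}$ for $0\le j<k$. Then $\sum_j|\beta_j|^2=1$, and
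$$\frac{H_k(z)}{\sqrt{1-g^{2k}}}=\sum_{j<k}\beta_jBX^j.$$

*Gaussian case.* The right side is $(\beta^\top\otimes I_d)\mathcal K^\top$, with $\beta$ padded by zeros. Lemma 6 with depth $N$, accuracy $\eta/2$ and failure probability $\delta/2$ gives the first part of (25), for all $k$ and $z$ at once.

Next apply Lemma 6 with one starting vector, depth $N+1$, accuracy $1/10$ and failure probability $\delta/(2m)$. The law of $X$ is invariant under orthogonal conjugation. So any fixed unit vector $x$ satisfies $\max_{j\le N}\|(X^\top)^jx\|\le2$, except with probability $\delta/(2m)$. A union bound over an orthonormal basis gives $\|X^j\|_F\le2\sqrt m$.

*Rotation case.* Here $\|X^j\|=1$. Let $Y=(\sum_j\beta_jX^j)(\sum_j\beta_jX^j)^*$. Its eigenvalues are the values of $|\sum_j\beta_je^{\mathrm ij\omega}|^2$ at the rotation angles and their negatives. This function takes values in $[0,N]$ and has mean one. By Chernoff's inequality, $|\operatorname{tr}Y/m-1|\le\eta/16$, except with probability $2e^{-\Omega(\eta^2m/N)}$.

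Condition on such an $X$ and fix a unit $x\in\mathbb C^d$. Then $x^*BYB^\top x$ is a quadratic form in the standard Gaussians $\sqrt mB_{ij}$. Its matrix has trace $\operatorname{tr}Y/m$, norm at most $N/m$, and squared Frobenius norm at most $2N/m$. By Lemma 10(b), the form is within $\eta/8$ of one, except with probability $2e^{-\Omega(\eta^2m/N)}$.

Take a union bound over a $1/4$-net of at most $9^{2d}$ vectors $x$, over $k\le N$, and over $8N$ equally spaced points $z$. By (7), with probability at least $1-\delta$ we have $\|BYB^\top-I\|\le\eta/4$ at all these points. This matrix is a trigonometric polynomial in $z$ of degree less than $N$. By Bernstein's derivative inequality, its supremum on the circle is at most twice its maximum on the grid. This proves (25).

*The tail.* In both cases $g^N\le m^{-12}$. So (25) gives
$$\|W^N\|\le m^{-11},\qquad\|W^j\|\le2\sqrt m\;m^{-11\lfloor j/N\rfloor}\quad(j\ge0).$$
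Thus $W$ is stable, $\sum_{j\ge N}\|W^j\|\le m^{-9}$, and $\gamma I\preceq\Sigma\preceq8\gamma m^2I$. It follows that
$$\|\Sigma^{-1/2}W^N\Sigma^{1/2}\|\le3m^{-10}\le1/2.$$
The case $k=1$ of (25) gives $\|B\|\le2$. For $N<k\le\infty$, we therefore have $\|H_k-H_N\|\le2m^{-9}$, while $g^{2N}\le m^{-24}$. Since $\eta\ge m^{-1/2}$, these errors fit within the remaining $\eta/2$. Hence (8) holds for all $k$. ∎
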